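# What Residual Checks Can Miss in Discrete Choice Dynamic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic discrete choice models are checked by testing whether randomized probability integral transforms of the data are uniform and independent over a few lags. We ask how wrong a model can be when they are, and give an exact answer for binary and ordered choice models with a first order autoregressive index and no covariates. Let $\alpha$ be the autoregressive coefficient and $h$ the entropy rate of the model. Outside an explicit null set of parameters, the supremum of the Kullback–Leibler divergence rates of undetected ergodic alternatives is $\max\{0,h-\log(1/|\alpha|)\}$, whatever the number of lags. When this is zero, two consecutive residuals give a test that is consistent against every ergodic alternative, and for binary data the marginal Kolmogorov test does so already. When it is positive, the supremum is approached by alternatives against which the limiting power, with maximum likelihood estimates, barely exceeds the nominal level. For binary data we also show that pairwise independence of uniform residuals at all lags characterizes the model if and only if $\alpha$ is not a root of a nonzero polynomial with coefficients in $\{-1,0,1\}$.

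## 1 Introduction

Choice models with an autoregressive index are used to forecast recessions (Kauppi and Saikkonen, 2008) and price movements (Rydberg and Shephard, 2003). In the basic version, $Y_t$ takes values in $\mathcal J=\{0,\dots,J\}$, and its distribution given $\Omega_t=\{Y_{t-1},Y_{t-2},\dots\}$ is

$$
\Pr(Y_t=y\mid\Omega_t)=f(y\mid\pi_t):=F(\mu_y-\pi_t)-F(\mu_{y-1}-\pi_t),\qquad \pi_{t+1}=\alpha\pi_t+\delta Y_t. \tag{1}
$$

The thresholds satisfy $-\infty=\mu_{-1}<\mu_0<\dots<\mu_{J-1}<\mu_J=\infty$ and absorb the intercept. The cdf $F$ is known and has a positive, continuously differentiable density, as in probit and logit models. We assume $0<|\alpha|<1$ and $\delta\ne0$, and write $\theta=(\mu_0,\dots,\mu_{J-1},\alpha,\delta)$.

Kheifets and Velasco (2012) check such models with the randomized probability integral transform (PIT), which turns correctly specified data into iid uniform residuals $U_t$. They observe that a test of the marginal distribution is powerless when the residuals are uniform but dependent, and therefore examine joint distributions over several lags. Kheifets and Velasco (2017) improve power by integrating out the randomization. In both papers, power is expressed through a drift that has to be nonzero. This leaves open whether a wrong model can produce uniform but dependent residuals at all, and if so, how wrong it can be.

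For general forecasts, uniform PITs are known to be weak evidence (Hamill, 2001). The closest positive result is due to Gneiting and Ranjan (2013). For a binary outcome, a uniform randomized PIT is equivalent to the forecast probability being correct given itself. They show that this fails with three outcomes; see also Gneiting and Resin (2023) and Resin, Yang and Gneiting (2026). These results condition on the forecast, whereas specification testing conditions on the whole past.

We show that the gap between the two is measured exactly by the information that the index discards in each period. This quantity appears in the dimension formula of Feng and Hu (2009), and Jurgens and Crutchfield (2021) call it the ambiguity rate. To evaluate it we use the dimension theory of self-similar measures, developed by Hochman (2014), Varjú (2019) and Jordan and Rapaport (2021), and the general formula recently proved by Kittle and Kogler (2026) and OpenAI (2026).

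Our undetected alternatives reuse the discarded information as the source of later randomness. This idea comes from bits-back coding (Hinton and van Camp, 1993), and we implement it with interval partitions, as in Han and Hoshi (1997). To control test statistics under these alternatives we use a forward and backward martingale decomposition in the manner of Lyons and Zheng (1988).

The paper makes four contributions: 1) we identify what uniformity of finitely many residuals says about the data, for ordered as well as binary outcomes; 2) we find the supremum of the divergences compatible with it; 3) we deduce a necessary and sufficient condition for consistency with estimated parameters; and 4) for binary data, we determine when pairwise checks at all lags suffice.

Section 2 defines the statistics and Section 3 states the main results. Section 4 gives examples and Section 5 concludes. Proofs are in the Appendix.

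## 2 Test statistics

Model (1) has a unique stationary law $P=P_\theta$, by Lemma A in the Appendix. The data may follow any stationary law $Q$ on $\mathcal J^{\mathbb Z}$. In either case the index and the residuals are

$$
\pi_t=\delta\sum_{i\ge0}\alpha^iY_{t-1-i},\qquad U_t=F(\mu_{Y_t-1}-\pi_t)+Z_t\,f(Y_t\mid\pi_t),
$$

where the $Z_t$ are iid uniform on $(0,1)$ and independent of the data. We write $Y_s^t=(Y_s,\dots,Y_t)$.

Let $\hat U_t$ be computed from $Y_1^T$ with an estimator $\hat\theta$ and starting value $\pi_1=0$. Up to immaterial changes in indexing and normalization, Kheifets and Velasco (2012) use

$$
\hat V_{pT}(r)=\frac1{\sqrt T}\sum_{t=p}^T\Big[\prod_{i=1}^p1\{\hat U_{t-p+i}\le r_i\}-r_1\cdots r_p\Big],\qquad r\in[0,1]^p.
$$

The statistic is $D_{pT}=\Gamma(\hat V_{pT})$, where $\Gamma$ is continuous in the supremum norm. The usual choices are the Kolmogorov–Smirnov (KS) and Cramér–von Mises (CvM) functionals. The same construction for the pairs $(\hat U_{t-j},\hat U_t)$ gives $D_{2T,j}$. Summing over $p$ or over $j$, with fixed positive weights, gives $ADP_T$ and $ADJ_T$.

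For $j\ge1$ we use the following condition.

**Assumption 1($j$).** The numbers

$$
\mu_l-\alpha^j\mu_k-\delta\sum_{i=0}^{j-1}\alpha^{j-1-i}y_i
$$

are distinct as $k,l$ range over $\{0,\dots,J-1\}$ and $y$ ranges over the words in $\mathcal J^j$ with $y_0\in\{k,k+1\}$.

These numbers are distinct polynomials in $\theta$, so almost every $\theta$ satisfies the condition for all $j$. For binary data, Assumption 1(1) always holds.

Call $p$ *admissible* if either $J=1$ and $p\ge1$, or Assumption 1(1) holds and $p\ge2$. Consider the property

$$
(\pi_0,Y_0^{p-1})\text{ has the same distribution under }Q\text{ as under }P. \tag{$\mathrm W_p$}
$$

**Proposition 1.** *Let $Q$ be stationary.*

*(a) If $(\mathrm W_p)$ holds, then $U_0,\dots,U_{p-1}$ are iid uniform. The converse is true for admissible $p$.*

*(b) Under Assumption 1($j$), if $U_0$ and $U_j$ are independent and uniform, then $(\mathrm W_{j+1})$ holds.*

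For $J=p=1$, part (a) combines the theorem of Gneiting and Ranjan with uniqueness of the invariant distribution. Like them, we look at the jumps of the residual density. With more than two outcomes, jumps from different thresholds can cancel. In a joint density, however, the recursion in (1) places them on different lines, which prevents cancellation.

Part (b) says that a single pair of residuals at lag $j$ already imposes joint independence on all the residuals between them.

## 3 Consistency of the specification tests

We first work with a given $\theta$, and then allow for estimation. Misspecification is measured by

$$
K(Q,\theta)=E_Q\log\frac{Q(Y_0\mid\Omega_0)}{f(Y_0\mid\pi_0)}.
$$

This is the log score lost per period by forecasting with the model. It is nonnegative and vanishes only for $Q=P_\theta$.

With $H$ denoting Shannon entropy under $P$, put

$$
h=H(Y_0\mid\pi_0),\qquad L=L(\theta)=H(Y_0\mid\pi_1),\qquad \chi=\log(1/|\alpha|).
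$$

Thus $h$ is the entropy rate of the model, and $L$ is the uncertainty about the last observation that remains when only the updated index is known.

**Proposition 2.** *For every admissible $p$,*

$$
\sup\{K(Q,\theta):\ Q\text{ stationary and ergodic},\ U_0,\dots,U_{p-1}\text{ iid uniform under }Q\}=L(\theta).
$$

The right side does not depend on $p$. Either the shortest admissible check excludes every alternative, or no finite number of further lags improves the worst case.

Call $\alpha$ *exceptional* if it is a root of a nonzero polynomial with integer coefficients in $[-J,J]$. There are countably many such values. Define

$$
S_n(y)=\delta\sum_{i=0}^{n-1}\alpha^{n-1-i}y_i,\qquad h_\alpha=\lim_{n\to\infty}\frac1nH(S_n(Y)).
$$

The limit exists by subadditivity.

**Proposition 3.** *For every $\theta$, $L=h-\min\{h_\alpha,\chi\}$. If $\alpha$ is not exceptional, then*

$$
L=\max\{0,\ h-\log(1/|\alpha|)\}. \tag{2}
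$$

*If $\alpha$ is exceptional, then $L>0$.*

This is the only place where the 2026 dimension formula is used. For algebraic nonexceptional $\alpha$, and for all $\alpha$ outside a set of Hausdorff dimension zero, (2) also follows from Feng and Hu (2009) and Jordan and Rapaport (2021, Theorem 1.1).

Proposition 2 concerns population distributions. A test might still reject because its statistic fluctuates more under $Q$, or because the estimator converges to another value. To exclude these possibilities we specify the estimator and the critical values.

**Assumption 2.** The parameter space $\Theta$ is a compact set of values allowed in (1), $\theta$ is an interior point, and $\hat\theta$ maximizes the likelihood over $\Theta$, with $\pi_1=0$.

Under $P_\theta$ the process $\hat V_{pT}$ then has a Gaussian limit $\hat V_{p\infty}$.

**Assumption 3.** The test rejects when $D_{pT}>\kappa_T$. Whenever $\hat\theta\to\theta$ in probability, $\kappa_T$ converges in probability to a constant $\kappa$ with $\Pr(\Gamma(\hat V_{p\infty})\ge\kappa)=\gamma$, the nominal level.

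The parametric bootstrap is designed to have this property, since its distribution depends on the data only through $\hat\theta$. See Kheifets and Velasco (2012, Proposition 5).

**Proposition 4.** *Let Assumptions 2 and 3 hold.*

*(a) Suppose $L(\theta)=0$ and $p$ is admissible. Under every stationary ergodic $Q\ne P_\theta$ for which $\hat\theta\to\theta$ in probability, the KS and CvM tests reject with probability tending to one.*

*(b) Suppose $L(\theta)>0$. For every $p$, every continuous $\Gamma$ and every $\varepsilon>0$, there is a stationary ergodic $Q$ under which $\hat\theta\to\theta$ almost surely,*

$$
\min_{\vartheta\in\Theta}K(Q,\vartheta)\ge L(\theta)-\varepsilon,
\qquad\text{and}\qquad
\limsup_{T\to\infty}Q(D_{pT}>\kappa_T)\le\gamma+\varepsilon.
$$

Part (a) needs no mixing condition. In part (b), the alternative is far from the whole parametric family. Both parts also hold for the nonrandomized statistics of Kheifets and Velasco (2017), by omitting the noise term $\Xi_T$ from the proof.

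We finally consider all lags together.

**Proposition 5.** *(a) Let $Q\ne P_\theta$ be stationary and ergodic, with $\hat\theta\to\theta$ in probability, and use the KS or CvM functional. Under Assumption 1(1), $ADP_T\to\infty$ in probability. If Assumption 1($j$) holds for all $j$, then also $ADJ_T\to\infty$ in probability.*

*(b) If $\alpha$ is exceptional, then for each $k$ there is a stationary ergodic law outside the family (1) under which the residuals at any $k$ distinct dates are iid uniform.*

For $J=1$, Assumption 1($j$) holds for all $j$ exactly when $\alpha$ is not exceptional. The binary case is therefore settled at every parameter value.

**Corollary 6.** *Let $J=1$. Among stationary ergodic laws:*

*(a) uniformity of $U_0$ characterizes $P_\theta$ if and only if $\alpha$ is not exceptional and $|\alpha|\le e^{-h}$;*

*(b) for each fixed $p$, joint uniformity of $p$ consecutive residuals characterizes $P_\theta$ under exactly the same condition;*

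*(c) uniformity together with pairwise independence at all lags characterizes $P_\theta$ if and only if $\alpha$ is not exceptional.*

The number $e^{-h}$ is the limiting geometric mean of the one-period likelihoods along a path simulated from the model. The inequality in (a) can therefore be examined numerically at the fitted parameters.

## 4 Examples

*Weak persistence.* Suppose $|\alpha|\le1/(J+1)$. In a polynomial with integer coefficients in $[-J,J]$, the lowest nonzero term dominates the others at $\alpha$, so $\alpha$ is not exceptional. Also $h\le\log(J+1)\le\chi$, and hence $L=0$. In particular, if the estimates of a binary model converge to a value with $0<|\alpha|\le1/2$ and $\delta\neq0$, the marginal test detects every ergodic misspecification, including omitted lags of any order.

*The same dynamics on both sides of the threshold.* Take a binary probit with $\alpha=4/5$ and $\delta=1/5$. Then $\pi_t\in[0,1]$ and $\chi=0.223\ldots$, and $\alpha$ is not exceptional by the rational root theorem.

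If $\mu_0=2.7$, the success probability stays below $0.05$. Thus $h<0.2$, and the marginal test is consistent.

If $\mu_0=0.5$, the success probability stays in $[0.3,0.7]$. Thus $h>0.61$ and $L>0.38$. For any finite number of lags, there is then an alternative that passes the check although the true forecast would remove over 60 percent of the model's log loss.

*An exceptional coefficient.* If $\alpha=(\sqrt5-1)/2$, the binary words $110$ and $001$ move the index in the same way. Thus $L>0$ however small $h$ is, and pairwise independence at all lags does not characterize the model.

## 5 Conclusion

For generic parameters, residual checks with finitely many lags are consistent exactly when the model produces information no faster than the rate $\log(1/|\alpha|)$. Any excess is the worst-case forecasting loss that the checks can miss. Pairwise checks over all lags remain consistent above this threshold. These statements concern fixed alternatives and give no uniform guarantee of power in finite samples.

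We have not treated higher order indices, the marginal test for $J\ge2$, or covariates. With covariates the alternatives must be restricted. A regressor with coefficient zero could in fact be the innovation generating $Y_t$, which would make $Y_t$ perfectly predictable while leaving the residuals iid uniform.

## Appendix

Unmarked expectations and entropies are under $P$. Constants $C$ depend only on $\theta,\Theta,F,J$ and $p$. The index lies in the compact interval $I=\{x:|x|\le J|\delta|/(1-|\alpha|)\}$, on which $f(y\mid\cdot)$ is Lipschitz and bounded below by some $\underline f>0$.

We use two results from dimension theory.

* Feng and Hu (2009, Theorem 2.8). If $Y$ is stationary and ergodic, the law of $\pi_0$ is exact dimensional, with dimension $[H(Y_0\mid\pi_0)-H(Y_0\mid\pi_1)]/\chi$.
* Kittle and Kogler (2026, Theorem 1.1). Let $g_1,g_2,\dots$ be iid contracting similarities of $\mathbb R$ taking finitely many values. Their stationary measure has dimension $\min\{1,h_g/\chi_g\}$, where $h_g=\lim_k H(g_1\circ\dots\circ g_k)/k$ and $\chi_g=-E\log|g_1'|$.

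Put $H^{(n)}(X)=H(\lfloor X/|\alpha|^n\rfloor)$. If $X$ is bounded and its law is exact dimensional, then $H^{(n)}(X)/(n\chi)$ tends to the dimension (Young, 1982). Hence

$$
H^{(n)}(\pi_0)/n\to h-L, \tag{3}
$$

and in particular $L\le h$. Perturbing $X$ by $O(|\alpha|^n)$ changes $H^{(n)}(X)$ by $O(1)$.

The first lemma collects standard facts; compare Barnsley, Demko, Elton and Geronimo (1988).

**Lemma A.** *Two copies of (1), started anywhere in $I$, can be coupled so that the expected number of dates at which their outcomes differ is at most $C$. The index has a unique invariant law $\nu$ on $I$, and $\nu$ has no atoms. The stationary law $P$ is unique and mixing. Under $P$,*

$$
P(Y_0^{n-1}\mid\pi_n,Y_n,Y_{n+1},\dots)=\prod_{t=0}^{n-1}P(Y_t\mid\pi_{t+1}). \tag{4}
$$

**Proof of Lemma A.** Couple the outcomes maximally at each date. After $i$ consecutive agreements, the probability of disagreement is at most $\min\{1-\underline f,C|\alpha|^i\}$. From any date, the probability of agreeing forever is therefore bounded away from zero, and the number of disagreements has a geometric tail.

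The index is a Feller chain on a compact set, so it has an invariant law. By the coupling, this law is unique and is the weak limit from every starting point. The probability of a finite future word is continuous in the index, so $P$ is mixing.

Choose $k$ with $J|\alpha|^k/(1-|\alpha|^k)<1$. Condition on $\pi_0$ and on those $Y_t$, $0\le t<kn$, for which $k$ does not divide $t$. Distinct values of the remaining $n$ symbols give distinct values of $\pi_{kn}$. Changing one symbol changes the conditional probability by a bounded factor, because $\log f$ is bounded and Lipschitz. Each configuration thus has conditional probability at most $C/n$, and $\nu$ has no atoms.

Finally, $Y_t$ is independent of later outcomes given $\pi_{t+1}$. Given those outcomes, $\pi_n$ and $\pi_{t+1}$ determine each other, since $\alpha\ne0$. The chain rule gives (4). $\square$

**Proof of Proposition 1.** Property $(\mathrm W_p)$ gives $U_0^{p-1}$ its distribution under $P$, which is uniform. For the other assertions, let $\mathcal D=\{0,\dots,j\}$ with $j=p-1$ in (a), and let $\mathcal D=\{0,j\}$ in (b).

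For $w=(y_0,\dots,y_j)$, let $x_t$ be the index path driven by $w$ from $x_0=x$. Define finite signed measures on $I$ by

$$
\lambda_w(dx)=\frac{Q(\pi_0\in dx,\,Y_0^j=w)-Q(\pi_0\in dx,\,Y_0^{j-1}=y_0^{j-1})\,f(y_j\mid x_j)}{\prod_{t\in\mathcal D}f(y_t\mid x_t)}.
$$

Redrawing $Y_j$ from $f(\cdot\mid\pi_j)$ makes $U_j$ uniform and independent of earlier residuals. By hypothesis, this leaves the law of $(U_t)_{t\in\mathcal D}$ unchanged. Subtracting the two densities at $u_t=F(\tau_t)$ gives, for almost every $\tau$,

$$
\sum_w\int\prod_{t\in\mathcal D}1\{\mu_{y_t-1}-x_t<\tau_t\le\mu_{y_t}-x_t\}\,\lambda_w(dx)=0.
$$

Differentiate once in each $\tau_t$, in the sense of distributions. We obtain

$$
\sum_{w,k}\pm(\Psi_{w,k})_*\lambda_w=0,\qquad \Psi_{w,k}(x)=(\mu_{k_t}-x_t)_{t\in\mathcal D}. \tag{5}
$$

Here $k_t\in\{y_t-1,y_t\}\cap\{0,\dots,J-1\}$, and each $t$ with $k_t=y_t$ contributes a factor $-1$ to the sign.

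Each $\Psi_{w,k}$ parametrizes a line with direction $(\alpha^t)_{t\in\mathcal D}$. On this line, in cases (a) and (b) respectively,

$$
\tau_{t+1}-\alpha\tau_t=\mu_{k_{t+1}}-\alpha\mu_{k_t}-\delta y_t\quad(t<j),\qquad
\tau_j-\alpha^j\tau_0=\mu_{k_j}-\alpha^j\mu_{k_0}-S_j(w).
$$

By Assumption 1, the line determines $k$ and $y_0^{j-1}$. When $J=p=1$, there is only one possible $k$, and the same conclusion holds.

Distinct parallel lines are disjoint. Restricting (5) to one line therefore leaves just two terms, with $y_j=k_j$ and $y_j=k_j+1$. They have the same injective map $\Psi$ and opposite signs. It follows that $\lambda_w$ does not depend on $y_j$. Since $\sum_{y_j}f(y_j\mid x_j)\lambda_w(dx)=0$, every $\lambda_w$ vanishes. Thus

$$
Q(Y_j=y\mid\pi_0,Y_0^{j-1})=f(y\mid\pi_j).
$$

Conditioning down to $(\pi_{j-i},Y_{j-i}^{j-1})$ and using stationarity gives the same identity with any $i\le j$ in place of $j$. The case $i=0$ shows that the law of $\pi_0$ is invariant for the model, and so equals $\nu$. Multiplying the conditional probabilities gives $(\mathrm W_{j+1})$. $\square$

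### Construction of the alternatives

Fix $p$, a number $\eta\in(0,1/2)$ and an integer $M\ge1$. For large $n$, put $m=\lceil\sqrt n\rceil\ge2p$ and $N=n+m$. Divide the path into blocks:

$$
X_k=(\pi_{kN},Y_{kN-2p}^{kN-1}),\qquad W_k=Y_{kN}^{kN+N-1},\qquad B_k=(X_k,W_k).
$$

The variable $X_{k+1}$ is a function of $B_k$. Under $P$, the blocks form a Markov chain, and $B_0$ and $W_1$ are independent given $X_1$. We will change this dependence while keeping the law of each block.

To control the likelihood estimator we also track $\dot\pi_t=\partial\pi_t/\partial\alpha$, which is bounded and satisfies $\dot\pi_{t+1}=\alpha\dot\pi_t+\pi_t$. Put

$$
d(X_0)=E[\dot\pi_0\mid X_0],\qquad \Delta(B_0)=E[\dot\pi_N\mid B_0]-d(X_1),\qquad \Delta_k=\Delta(B_k).
$$

Then $|\Delta_0|\le C$ and $E[\Delta_0\mid X_1]=0$.

**Lemma B.** *Let $\varphi_r$, $r\in[0,1]^p$, be a bounded measurable family of vector functions of a block, with $E[\varphi_r(B_0)\mid X_0]=0$. For large $n$ there is a law $Q_0$ of $Y$ under which $(B_k)$ is a stationary ergodic Markov chain with the following properties.*

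*(i) Each block has its $P$-law, and the law of $(B_0,B_1)$ has density at least $\eta/2$ with respect to its $P$-law.*

*(ii) $N^{-1}H_{Q_0}(W_1\mid B_0)\le h-L+\eta\log(J+1)+o(1)$ as $n\to\infty$.*

*(iii) $E_{Q_0}[\Delta_0\mid B_1]=0$.*

*(iv) $\int\|E_{Q_0}[\varphi_r(B_1)\mid B_0]\|_2^2\,dr\le 4M^{-1}\int\|\varphi_r\|_2^2\,dr$.*

*The required size of $n$ and the $o(1)$ term do not depend on the family $\varphi_r$.*

**Proof of Lemma B.** *Step 1: reusing discarded information.* Let $A=Y_0^{n-1}$ and $\Lambda=(\pi_n,Y_n^{N-1})$. Both are functions of $B_0$, and $X_1$ is a function of $\Lambda$.

Draw $B_0$ from its $P$-law. Divide $[0,1)$ into intervals of lengths $P(A=w\mid\pi_n)$, in lexicographic order of $w$. Draw $R$ uniformly from the interval of the realized $A$. By (4), $R$ is uniform and independent of $\Lambda$.

Fix $\zeta_1,\dots,\zeta_M\in[0,1)$, and draw $\iota$ independently and uniformly from $\{1,\dots,M\}$. Divide $[0,1)$ a second time, according to $P(W_1=w\mid\pi_N)$. Let $W_1$ be the word whose interval contains $R+\zeta_\iota$ modulo one.

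Write $E_*$ and $H_*$ for expectation and entropy in this experiment. Both $B_0$ and $B_1$ have their $P$-laws, and $\Lambda$ and $W_1$ are independent given $X_1$. All words have positive probability under the model, so the law of $(B_0,B_1)$ has a density $c_*$ with respect to its $P$-law. It satisfies $E[c_*\mid B_0]=E[c_*\mid B_1]=1$.

Suppose for a moment that the $\zeta_i$ are iid uniform. Given $(B_0,R)$, the $M$ possible values of $\varphi_r(B_1)$ are then iid, with mean zero and second moment $E[|\varphi_r(B_1)|^2\mid X_1]$. By Jensen's inequality and averaging over $\zeta$, we can fix the $\zeta_i$ so that

$$
\int\|E_*[\varphi_r(B_1)\mid B_0]\|_2^2\,dr\le M^{-1}\int\|\varphi_r\|_2^2\,dr. \tag{6}
$$

*Step 2: entropy.* By (4), $H_*(A\mid\Lambda,\iota)=nL$. Consequently,

$$
H_*(W_1\mid B_0)\le\log M+H_*(A,W_1\mid\Lambda,\iota)-nL.
$$

Given $(\Lambda,\iota)$, the words $A$ and $W_1$ label the arcs containing the uniform point $R$ in two partitions of the circle. These arcs have lengths $a=P(A\mid\pi_n)$ and $b=P(W_1\mid\pi_N)$. The relative positions $v_1,v_2$ of $R$ in them are each uniform on $(0,1)$. The intersection of the arcs has measure at least $\min\{av_1,bv_2\}\ge\min\{a,b\}v_1v_2$. Hence

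$$
H_*(A,W_1\mid\Lambda,\iota)\le E_*\max\{-\log a,-\log b\}+2.
$$

Each of $a$ and $b$ has its $P$-law. By (4) and the ergodic theorem, $-n^{-1}\log a\to L$ and $-n^{-1}\log b\to h$ in mean. Since $L\le h$, we get

$$
H_*(W_1\mid B_0)\le n(h-L)+o(n), \tag{7}
$$

uniformly in $\zeta$.

*Step 3: correction.* Put $\beta=E_*[\Delta_0\mid B_1]$ and $\sigma^2=E[\Delta_0^2\mid X_1]$. The difference $\dot\pi_N-\alpha^m\dot\pi_n$ is a function of $\Lambda$, so $|\Delta_0-E[\Delta_0\mid\Lambda]|\le C|\alpha|^m$. By the conditional independence in Step 1,

$$
E_*\big[E[\Delta_0\mid\Lambda]\mid B_1\big]=E[\Delta_0\mid X_1]=0.
$$

Thus $|\beta|\le C|\alpha|^m$. Also $E[\beta\mid X_1]=0$.

Let $\mathcal G=\{\sigma^2=0\}\cup\{\sigma^2\ge1/N\}$, an event determined by $X_1$. The law of $\bar\sigma^2=\operatorname{Var}(\dot\pi_N\mid X_1)$ does not depend on $N$, and $\sigma^2\le\bar\sigma^2\le\sigma^2+C\alpha^{2N}$. For large $N$, it follows that $P(\mathcal G^c)\le P(0<\bar\sigma^2\le2/N)\to0$.

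With the convention $0/0=0$, define

$$
c=\eta+(1-\eta)\Big(c_*-\frac{\Delta_0\beta}{\sigma^2}\Big)\ \text{ on }\mathcal G,\qquad c=1\ \text{ on }\mathcal G^c. \tag{8}
$$

On $\mathcal G$ the fraction is at most $CN|\alpha|^m=o(1)$ in absolute value, so $c\ge\eta/2$ for large $n$. Since $B_0$ and $W_1$ are independent given $X_1$ under $P$, direct substitution gives

$$
E[c\mid B_0]=E[c\mid B_1]=1,\qquad E[c\Delta_0\mid B_1]=0.
$$

Take the two-sided stationary Markov chain whose consecutive blocks have density $c$, and concatenate its words to obtain $Q_0$. The recursion is a contraction, so the first coordinate of $X_k$ is the index computed from this path. The transition kernel dominates $\eta/2$ times the kernel under $P$. Every invariant set is therefore invariant under the latter kernel, and is trivial because $P$ is mixing. This proves ergodicity, (i) and (iii).

The laws with densities $c$ and $c_*$ have the same first marginal and are within $\eta+o(1)$ in total variation. Fano's inequality and (7) give (ii). Finally, (8) gives

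$$
\|E_{Q_0}[\varphi_r(B_1)\mid B_0]\|_2\le\|E_*[\varphi_r(B_1)\mid B_0]\|_2+CN|\alpha|^m\|\varphi_r\|_2,
$$

so (iv) follows from (6). $\square$

Let $\bar Q$ be the average of the $N$ shifts of $Q_0$. It is stationary and ergodic, and its entropy rate is the left side of (ii). Since $\alpha\ne0$, every window $(\pi_t,Y_t^{t+2p})$ is a function of one block. Hence $\bar Q$ satisfies $(\mathrm W_{2p+1})$.

**Proof of Proposition 2.** Let $h(Q)$ denote the entropy rate of $Q$. By Proposition 1, every $Q$ in the supremum satisfies $(\mathrm W_1)$, so $K(Q,\theta)=h-h(Q)$.

Under such a $Q$, the index $\pi_n$ has law $\nu$ and differs from $S_n(Y)$ by $O(|\alpha|^n)$. Therefore

$$
H^{(n)}(\pi_0)\le H_Q(Y_0^{n-1})+C.
$$

By (3), $h(Q)\ge h-L$, and so $K(Q,\theta)\le L$.

Conversely, apply Lemma B with $\varphi_r=0$. Under $\bar Q$, any $p$ consecutive residuals are iid uniform, and

$$
K(\bar Q,\theta)\ge L-\eta\log(J+1)-o(1). \tag{9}
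$$

Let $n\to\infty$ and then $\eta\to0$. $\square$

**Proof of Proposition 3.** Let $Y'$ consist of independent words of length $n$, each generated by the model started at index zero. Applying Lemma A to successive words couples $Y'$ with $Y\sim P$, with at most $C$ expected disagreements per word. Subadditivity and concavity of entropy give

$$
H\big((Y-Y')_0^{kn-1}\big)\le kn\varepsilon_n,
$$

where $\varepsilon_n\to0$ does not depend on $k$.

Since $S_{kn}$ is linear, the entropies of $S_{kn}(Y)$ and $S_{kn}(Y')$ differ by at most $kn\varepsilon_n$. Their discretized entropies $H^{(kn)}$ differ by at most $kn\varepsilon_n+C$.

The theorem of Kittle and Kogler, applied to $x\mapsto\alpha^nx+S_n(Y')$, gives

$$
\lim_k\frac{H^{(kn)}(S_{kn}(Y'))}{kn}=\min\Big\{\chi,\ \lim_k\frac{H(S_{kn}(Y'))}{kn}\Big\}.
$$

Together with (3), this yields $|h-L-\min\{\chi,h_\alpha\}|\le2\varepsilon_n$. Letting $n\to\infty$ proves the first assertion.

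If $\alpha$ is not exceptional, each $S_n$ is injective on $\mathcal J^n$, so $h_\alpha=h$. Otherwise two words of some length $n$ have the same $S_n$. Both have positive probability from every initial index. By (4),

$$
nL=H(Y_0^{n-1}\mid\pi_n)\ge H(Y_0^{n-1}\mid\pi_0,\pi_n)>0. \qquad\square
$$

**Proof of Proposition 4.** *Step 1: randomization, and part (a).* Let $G_t(u,\vartheta)$ be the conditional cdf of $U_t$ given the whole path $Y$, evaluated at the parameter $\vartheta$:

$$
G_t(u,\vartheta)=\min\Big\{1,\frac{(u-F(\mu_{Y_t-1}-\pi_t))^+}{f(Y_t\mid\pi_t)}\Big\},\qquad
\Phi_t(r,\vartheta)=\prod_{i=1}^pG_{t-p+i}(r_i,\vartheta).
$$

For $\vartheta$ in a small ball around $\theta$, these functions are Lipschitz, uniformly in $t$ and $Y$. Starting the index at zero changes them by geometrically decreasing amounts. The same is true of the log likelihood terms and their first two derivatives on $\Theta$. Thus, uniformly in $r$,

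$$
\hat V_{pT}(r)=\Xi_T(r,\hat\theta)+\frac1{\sqrt T}\sum_t[\Phi_t(r,\hat\theta)-r_1\cdots r_p]+o_p(1), \tag{10}
$$

where $\Xi_T(r,\vartheta)$ is the residual process at $\vartheta$, centered given $Y$.

Given $Y$, the summands of $\Xi_T$ are independent within each residue class modulo $p$. They are bounded by $T^{-1/2}$. The oscillation of each over a set of diameter $s$ has second moment at most $Cs/T$, because the indicators compare the $Z_t$ with Lipschitz thresholds. The bracketing numbers are therefore polynomial. By van der Vaart and Wellner (1996, Theorem 2.11.9), $\Xi_T$ is asymptotically tight and equicontinuous, given $Y$.

In part (a), (10) and the ergodic theorem now show that $T^{-1/2}\hat V_{pT}(r)$ converges uniformly in probability to

$$
Q(U_1\le r_1,\dots,U_p\le r_p)-r_1\cdots r_p. \tag{11}
$$

This function is continuous, and it is not identically zero by Proposition 2. Both statistics diverge, which proves (a).

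For (b) we use the laws $\bar Q$. The conditional covariances of $\Xi_T(\cdot,\theta)$ are, up to vanishing terms, averages of functions of windows of length at most $2p$. They have the same almost sure limits under $\bar Q$ and $P$. By the central limit theorem for finitely dependent variables, $\Xi_T(\cdot,\theta)$ has the same conditional Gaussian limit under both laws. In particular, it is asymptotically independent of all terms that depend only on $Y$.

*Step 2: block sums.* Suppress the argument $\theta$ and put

$$
\xi_t(r)=\sum_{i=1}^p\Big[\prod_{l<i}G_{t-i+l}(r_l)\Big]\,[G_t(r_i)-r_i]\prod_{l>i}r_l,
\qquad s_t=\nabla_\theta\log f(Y_t\mid\pi_t).
$$

Telescoping gives $\sum_t[\Phi_t(r)-r_1\cdots r_p]=\sum_t\xi_t(r)+O(1)$. Under $P$, the vectors $(\xi_t(r),s_t)$ are bounded martingale differences, Lipschitz in $r$.

Let $e_k=\dot\pi_{kN}-d(X_k)$. For $0\le i<N$, the difference $\dot\pi_{kN+i}-\alpha^ie_k$ is a function of $B_k$. So is $\partial\pi_{kN+i}/\partial\delta=\pi_{kN+i}/\delta$. Hence

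$$
\sum_{t=kN}^{kN+N-1}(\xi_t(r),s_t)=\varphi_r(B_k)+e_k\,g(B_k),\qquad |g|\le C. \tag{12}
$$

Under $P$ we have $E[e_k\mid B_k]=0$, so $\varphi_r(B_k)$ is the conditional mean of the left side given $B_k$. It follows that $E[\varphi_r(B_0)\mid X_0]=0$. Burkholder's inequality gives, for $q\in\{2,p+1\}$,

$$
\|\varphi_r\|_q\le C\sqrt N,\qquad\|\varphi_r-\varphi_{r'}\|_q\le C\sqrt N\,|r-r'|. \tag{13}
$$

Apply Lemma B to this family. By conditioning on the shift, we may study sums under $Q_0$. The two incomplete blocks contribute $O(N/\sqrt T)$ to normalized sums.

The recursion for $\dot\pi_t$ gives $e_{k+1}=\alpha^Ne_k+\Delta_k$, and so

$$
e_k=\sum_{j\ge1}\alpha^{(j-1)N}\Delta_{k-j}.
$$

By (iii) and the Markov property, $\Delta_k$ has mean zero given all later blocks. For each $j\ge1$, the variables $\Delta_{k-j}g(B_k)$ are therefore orthogonal as $k$ varies. Thus

$$
E_{Q_0}[e_k\mid B_k]=0,\qquad\Big\|T^{-1/2}\sum_ke_kg(B_k)\Big\|_2\le C/\sqrt N. \tag{14}
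$$

For $t$ in block $k$, both $s_t$ and $\nabla_\theta\Phi_t(r)$ are affine in $e_k$, with coefficients determined by $B_k$. By (i) and (14),

$$
E_{\bar Q}\,s_0=0,\qquad E_{\bar Q}\nabla_\theta\Phi_0(r)=E\nabla_\theta\Phi_0(r). \tag{15}
$$

*Step 3: fluctuations.* Define

$$
(\mathcal T\varphi)(B_0)=E_{Q_0}[\varphi(B_1)\mid B_0],\qquad(\mathcal T^*\psi)(B_1)=E_{Q_0}[\psi(B_0)\mid B_1].
$$

The operator $\mathcal T$ maps functions with $E[\varphi(B_0)\mid X_0]=0$ to functions with $E[\psi(B_0)\mid X_1]=0$, and $\mathcal T^*$ maps the second class to the first. On these classes both have $L^q$ norm at most $1-\eta/2$. Indeed, by (i) the law of $(B_0,B_1)$ is a mixture with weight $\eta/2$ on its $P$-law, under which both conditional means vanish.

For $\psi$ in the second class, put $u=\sum_{j\ge0}(\mathcal T\mathcal T^*)^j\psi$. Then $\|u\|_q\le2\eta^{-1}\|\psi\|_q$, and

$$
\psi(B_k)=[u(B_k)-\mathcal T^*u(B_{k+1})]+[\mathcal T^*u(B_{k+1})-\mathcal T\mathcal T^*u(B_k)].
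$$

The first bracket is a reverse martingale difference and the second is a forward one. By Burkholder's inequality, a sum of $\ell$ consecutive terms $\psi(B_k)$ has $L^q$ norm at most $C\eta^{-1}\sqrt\ell\,\|\psi\|_q$.

Apply this to $\rho_T(r)=T^{-1/2}\sum_k\mathcal T\varphi_r(B_{k-1})$. By (iv) and (13),

$$
E_{Q_0}\int|\rho_T|^2\,dr\le\frac C{\eta^2M},\qquad\|\rho_T(r)-\rho_T(r')\|_{p+1}\le\frac C\eta|r-r'|.
$$

Kolmogorov's criterion bounds the expected Hölder seminorm of $\rho_T$, with exponent $1/(2p+2)$, by $C/\eta$. Comparing $\rho_T(r)$ with its average over a cube of side $s\le1$ gives

$$
E_{Q_0}\sup_r|\rho_T(r)|\le C\eta^{-1}\big(s^{1/(2p+2)}+s^{-p/2}M^{-1/2}\big). \tag{16}
$$

For fixed $\eta$, this can be made arbitrarily small by choosing $s$ and then $M$, uniformly in $T$ and large $n$.

What remains of (12) is $\varphi_r(B_k)-\mathcal T\varphi_r(B_{k-1})$, a stationary ergodic martingale difference sequence. By the martingale central limit theorem, with tightness from (13), its normalized sum converges to a centered Gaussian process with covariance

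$$
N^{-1}E[\varphi_r\varphi_{r'}^\top]-N^{-1}E[\mathcal T\varphi_r(\mathcal T\varphi_{r'})^\top].
$$

By (12), the first term tends as $N\to\infty$ to the covariance function of $(\xi_0,s_0)$ under $P$. The second tends to zero uniformly as $M\to\infty$, because $N^{-1/2}\|\mathcal T\varphi_r\|_2$ is uniformly Lipschitz in $r$ and the integral of its square is at most $C/M$. These Gaussian processes share the increment bound from (13), so they converge weakly to the limit under $P$.

Choose a sequence $\bar Q_i$ with $\eta_i\to0$, then $M_i\to\infty$ fast enough that (16) tends to zero, and then $n_i\to\infty$ fast enough for Lemma B and for the $o(1)$ in (9) to vanish. We have shown that the law of $T^{-1/2}\sum_t(\xi_t,s_t)$ under $\bar Q_i$ approaches its null limit in bounded Lipschitz distance, when first $T\to\infty$ and then $i\to\infty$.

*Step 4: estimation.* Any fixed set of dates lies within one block for a proportion of shifts tending to one. Hence $\bar Q_i\to P$ weakly. The one-period log likelihood and its first two derivatives are jointly continuous in the path and the parameter, on a compact set. Their expectations therefore converge uniformly on $\Theta$.

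Under $P$, the expected log likelihood has its unique maximum at $\theta$, and the information matrix $\mathcal I$ is positive definite. To see this, note that $P$ has full support and that the conditional probabilities determine $\mu_k-\delta\sum_l\alpha^ly_l$ for all $k$ and all sequences $y$. These functions determine $(\mu,\delta,\delta\alpha)$ linearly. The map from $\theta$ to this vector is injective with nonsingular derivative, since $\delta\ne0$.

By (15), $\theta$ is therefore also the unique maximizer under $\bar Q_i$ for large $i$. Equivalently, it minimizes $K(\bar Q_i,\cdot)$, so (9) gives the required lower bound on the divergence. The uniform ergodic theorem and a Taylor expansion give $\hat\theta\to\theta$ almost surely and

$$
\sqrt T(\hat\theta-\theta)=\mathcal I_i^{-1}T^{-1/2}\sum_ts_t+o_p(1),\qquad\mathcal I_i\to\mathcal I.
$$

The gradient of $\Phi_t$ is continuous in $(r,\vartheta)$ except where some $r_l$ equals one of the corresponding values $F(\mu_k-\pi_{t-p+l})$, $0\le k<J$. At a given $(r,\theta)$ this has probability zero, since $\nu$ has no atoms. Cover $[0,1]^p\times\{\theta\}$ by finitely many small balls. In each ball, dates with such a discontinuity have small limiting frequency, and each contributes at most $C|\hat\theta-\theta|$. At the other dates the mean value theorem applies, and the gradient has small oscillation. The ergodic theorem and (15) then turn (10) into

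$$
\hat V_{pT}(r)=\Xi_T(r,\theta)+\frac1{\sqrt T}\sum_t\Big[\xi_t(r)+E[\nabla_\theta\Phi_0(r)]^\top\mathcal I_i^{-1}s_t\Big]+o_p(1),
$$

uniformly in $r$.

The same expansion holds under $P$, with $\mathcal I$ in place of $\mathcal I_i$, and identifies $\hat V_{p\infty}$. Steps 1 and 3, Assumption 3 and the portmanteau theorem give

$$
\limsup_{i\to\infty}\ \limsup_{T\to\infty}\ \bar Q_i(D_{pT}>\kappa_T)\le\Pr(\Gamma(\hat V_{p\infty})\ge\kappa)=\gamma.
$$

Taking $Q=\bar Q_i$ for large $i$ proves (b). $\square$

**Proof of Proposition 5.** (a) Since $Q\ne P$, property $(\mathrm W_p)$ fails for some $p\ge2$. By Proposition 1(a), the function (11) is nonzero, so $D_{pT}$ diverges. Under Assumption 1($p-1$), Proposition 1(b) shows in the same way that $D_{2T,p-1}$ diverges. All terms of the aggregated statistics are nonnegative, which proves (a).

(b) Choose $n$ such that two words of length $n$ have the same $S_n$. Under $P$, given the sequence $(\pi_{in})_{i\in\mathbb Z}$, the words $Y_{in}^{in+n-1}$ are independent. The conditional law of each depends only on $\pi_{in}$ and $\pi_{(i+1)n}$. We can thus generate $P$ by drawing the sequence $(\pi_{in})$ and taking word $i$ to be the $R_i$-quantile of its conditional law, where the $R_i$ are iid uniform and independent of that sequence.

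Instead, draw the $R_i$ in independent consecutive groups of $k+1$, each with density $1+\prod_i(2r_i-1)$. Call the resulting law $Q_0$. Any $k$ of the $R_i$ are still iid uniform. Hence any $k$ words, together with $(\pi_{in})$, have their $P$-law, and any $k$ residuals are iid uniform.

The law $Q_0$ is invariant and ergodic under the shift by $n(k+1)$, as a factor of the product of a mixing process and an iid process. The average $Q$ of its shifts is stationary and ergodic, and has the same residual property.

With positive probability, all $k+1$ conditional laws in a group are nondegenerate. Let $a_i\in(0,1)$ be the mass of the first word in the support of each. The conditional probability that all these words occur is $\prod a_i$ under $P$, but $\prod a_i+\prod(a_i^2-a_i)$ under $Q_0$. Thus $Q_0\ne P$.

Suppose finally that $Q=P_\vartheta$ for some $\vartheta$. A mixing law is extreme among the laws invariant under any given power of the shift, so $Q_0=P_\vartheta$, and $Q_0$ is stationary. Under $Q_0$, the first outcome of a group has conditional law $f(\cdot\mid\pi_t)$, at the parameter $\theta$, given the past. Stationarity extends this to every date. Then $Q_0=P$ by Lemma A, a contradiction. $\square$
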